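# Adjusting for treatment switches when the control arm runs out: optimal double robustness and the price of extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

When most control patients in a randomized trial cross over, the data say little about the late effect of treatment, and estimation of the hypothetical survival risk ratio involves extrapolation. Michiels, Vandebosch and Vansteelandt gave a doubly robust instrumental variable estimating equation for this ratio under a constant hazard difference. Existing estimators for a time-varying hazard difference need the instrument to remain relevant throughout follow-up. We remove both restrictions. For any bounded convex class of hazard differences and any pattern of crossover from the control arm, we construct a doubly robust estimator and bound its error in finite samples. A matching lower bound shows that its dependence on the sample size, the crossover pattern and the errors of the two working models is optimal up to a constant factor. For an arbitrary bounded hazard difference, root-$n$ estimation at time $t$ is possible in the minimax sense exactly when $\int_0^t q(s)^{-2}ds<\infty$, where $q(s)$ is the probability of being at risk and on control treatment at time $s$. If $q$ falls linearly to zero at $t$, the best rate is $n^{-1/3}$.

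*Keywords*: Double robustness, Hypothetical estimand, Instrumental variable, Minimax risk, Treatment switching

## 1 Introduction

The addendum to the ICH E9 guideline [8] asks trialists to state how intercurrent events enter the effect they wish to estimate. For crossover from control to experimental treatment, a common choice is the effect that would have been seen without crossover. This effect is hardest to learn in the trials where the adjustment matters most. In the HELIOS trial, as described by Michiels, Vandebosch and Vansteelandt [14], 63% of the control patients crossed over, and none remained on control treatment after about 1000 days. It is then natural to ask how far into follow-up the effect can be estimated, and how accurately.

Several adjustment methods are available. Inverse probability of censoring weighting [15] requires that the confounders of crossover are measured. Rank preserving models [17] use randomization as an instrumental variable (IV), but require artificial censoring. Structural nested cumulative survival time models (SNCSTMs) [13, 18], fitted with randomization as an IV, avoid both requirements.

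Two results for these models are closest to ours. Ying and Tchetgen Tchetgen [20] estimated a time-varying hazard difference by a recursion in time. Their estimator needs a correct model for the randomized arm, and it divides by a measure of instrument strength that must be nonzero throughout follow-up. The recent extension to competing risks by Li, Deng and Zhang [11] keeps this condition, and Ying [19] addresses a different assumption, the exclusion restriction. Michiels et al. [14] added a working model for the hazard of death. Their main theorem states that, under a constant hazard difference, the resulting estimating equation is unbiased if either working model is correct. The constant effect carries information from early to late follow-up. We are not aware of error bounds or optimality results for these models when the effect can change over time and the instrument can lose its relevance.

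In this paper, we strengthen the theorem of Michiels et al. in three ways. First, the hazard difference may range over any bounded convex class, no IV relevance condition is imposed, and censoring may depend on the randomized arm. Second, assuming bounded hazards, we replace unbiasedness of an equation by a finite-sample error bound for an estimator. The bound covers misspecification of one working model and of both. Third, we prove that no estimator can improve on this bound by more than a constant factor. The factor does not depend on the sample size, the shape of the class, the number of visits or the crossover pattern.

Several of our tools come from elsewhere. The modulus of continuity and the choice of weights by balancing worst-case bias against variance are due to Donoho and Liu [6] and Donoho [5]; see also [1, 12] for confidence intervals. Slow rates are known for other weakly identified functionals [3, 10]. We measure the cost of misspecification in the structure-agnostic sense of Balakrishnan, Kennedy and Wasserman [2] and Jin and Syrgkanis [9], using mixtures over random signs as in [16]. These results do not cover the present problem, in which the estimating equation is nonlinear in the hazard difference and involves the unknown joint law of crossover and death. Our main step is to show that errors made early in follow-up do not build up through this law, however weak the instrument becomes.

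## 2 Estimands

Let $\tilde T(\bar d)$ be the survival time under the treatment path $\bar d$, with $d(s)=1$ for control and $d(s)=0$ for experimental treatment. Write $\tilde T(1)$ and $\tilde T(0)$ for the two constant paths. Time is scaled so that the trial ends at 1, and we fix $t\in(0,1]$.

### 2.1 Hypothetical risk ratio

Our target is $B(t)=\int_0^t b(s)ds$, where $b$ is the hazard difference in the model of section 3.2. As in [14], an additional no-interaction condition is needed to interpret it through

$$\frac{P\{\tilde T(0)>t\mid L\}}{P\{\tilde T(1)>t\mid L\}}=e^{B(t)},\tag{1}$$

where $L$ denotes baseline covariates. For instance, (1) holds if, for some unmeasured $U$, the hazard of $\tilde T(\bar d)$ given $(L,U)$ has the form

$$a(s,L,U)+d(s)b(s).\tag{2}$$

Our upper bound does not use (2), and our lower bound holds even when (2) is imposed.

## 3 Instrumental variable estimator

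### 3.1 Notation

Let $Z=1$ indicate the control arm and $Z=0$ the experimental arm. Let $\tilde T$ be the survival time, $C$ the censoring time, $T=\tilde T\wedge C$ and $\delta=I(\tilde T\le C)$. Put $N(s)=I(T\le s,\delta=1)$ and $Y(s)=I(T\ge s)$, and write $\tilde N$ and $\tilde Y$ for their uncensored versions.

Crossover is possible only from control to experimental treatment. Let $S$ be the time at which experimental treatment starts, with $S=0$ if $Z=0$. Any value $S\ge\tilde T\wedge1$ means that no crossover occurs during the trial. The treatment at time $s>0$ is $D(s)=I(s\le S)$. We observe $n\ge3$ independent copies of $(Z,L,S\wedge T,T,\delta)$. The crossover pattern is summarized by the nonincreasing function

$$q(s)=E\{Y(s)D(s)\},\qquad 0<s\le1.$$

Integrals without limits run over $(0,1]$, and $\|\cdot\|_p$ is the norm of $L^p[0,1]$. For a random variable $X$, we write $\operatorname{rms}(X)=(EX^2)^{1/2}$.

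### 3.2 Model

Suppose first that treatment changes only at visits $0=t_1<t_2<\dots$. Let $\tilde T(1_l,0)$ be the survival time under control treatment at the first $l$ visits and experimental treatment afterwards. The SNCSTM of [14, 20] postulates that, for $s\ge t_l$,

$$\frac{P\{\tilde T(1_l,0)>s\mid S>t_l,Z=1,L,\tilde T\ge t_l\}}{P\{\tilde T(1_{l-1},0)>s\mid S>t_l,Z=1,L,\tilde T\ge t_l\}}=\exp\Big\{-\int_{t_l}^{s\wedge t_{l+1}}b(u)du\Big\}.\tag{3}$$

We let $b$ belong to a given nonempty convex set $\mathcal B$ of Borel functions with $|b|\le K$, where $K\ge1$. The constant functions give the model of Michiels et al. The analyst may instead take all bounded functions, or those that are smooth, nonnegative or waning over time.

Put $h(s)=e^{B(s)}$, and let $\lambda(s,L)$ be the hazard of $\tilde T(0)$ given $L$. Under (3), the exclusion restriction and independence of $Z$ and $\tilde T(0)$ given $L$, Lemma 1 of [14] gives

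$$E\{I(\tilde T>s)\,h(s\wedge S)\mid Z,L\}=e^{-\Lambda(s,L)},\qquad \Lambda(s,L)=\int_0^s\lambda(u,L)du.\tag{4}$$

We use the causal model only through (4). Crossover may therefore occur at any number of visits, or in continuous time.

### 3.3 Assumptions

Fix constants $A\ge6K$ and $\kappa\in(0,1/2]$.

1. **Structural model.** Identity (4) holds on $[0,1]$ with $b\in\mathcal B$ and $0\le\lambda\le A$.

2. **Independent censoring within arms.** $C$ is independent of $(\tilde T,S)$ given $(Z,L)$.

3. **Bounded hazard.** The hazard of death given arm, covariates and crossover history, $\alpha(s)=\alpha(s,Z,L,s\wedge S)$, exists and lies in $[0,A]$. That is, $E\int\phi\,d\tilde N=E\int\phi\tilde Y\alpha\,ds$ for every nonnegative measurable $\phi(s,Z,L,s\wedge S)$.

The estimator uses working models $\pi^*$ for $\pi(s,L)=P(Z=1\mid C\ge s,L)$ and $\lambda^*$ for $\lambda$. By (4), $\pi$ equals $E\{ZY(s)h(s\wedge S)\mid L\}/E\{Y(s)h(s\wedge S)\mid L\}$, the function modelled in [14]. Under the censoring assumption of that paper, it is simply the randomization probability.

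4. **Bounded working models.** The functions $\pi^*$ and $\lambda^*$ are nonrandom and measurable, with $0\le\pi^*\le1-\kappa$ and $0\le\lambda^*\le A$.

If the working models are fitted on separate patients [4], all results apply conditionally on those patients. We measure their errors by

$$r_\pi=\sup_s\operatorname{rms}\{\pi^*(s,L)-\pi(s,L)\},\qquad r_\lambda=\sup_s\operatorname{rms}\{\lambda^*(s,L)-\lambda(s,L)\}.$$

No condition is placed on $q$, which may vanish at or before time $t$.

### 3.4 Identification

#### 3.4.1 Estimators by Ying and Tchetgen Tchetgen and by Michiels et al.

Let $W(s)=Z-\pi^*(s,L)$. Lemma 1 in Appendix A shows that

$$E\big[W(s)h(s\wedge S)\{dN(s)-Y(s)D(s)b(s)ds-Y(s)\lambda^*(s,L)ds\}\big]=\zeta(s)ds,\qquad|\zeta|\le r_\pi r_\lambda.\tag{5}$$

Michiels et al. proved that the left side vanishes when both working models are correct [14, Theorem 1] and, for constant $b$, when one of them is [14, Theorem 2]. Ying and Tchetgen Tchetgen solve the sample version with $\lambda^*=0$ forward in time.

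The coefficient of $b(s)$ in (5) is, up to sign, $\rho(s)h(s)$, where

$$\rho(s)=E\{W(s)Y(s)D(s)\},\qquad \kappa q\le\rho\le q.$$

Solving for $b(s)$ thus magnifies noise by about $1/q(s)$. The resulting error enters all later equations through $h(s\wedge S)$, where it is magnified again. We control this feedback using the following observation: an error in $b(s)$ changes the later weights only of patients who were still at risk and on control treatment at time $s$, and their proportion is $q(s)$.

#### 3.4.2 Proposed estimator

For a set $F$ of patients and a bounded function $f$, define

$$\hat\rho_F(s)=\frac1{|F|}\sum_{i\in F}W_i(s)Y_i(s)D_i(s),$$

$$\hat Q_F(ds;f)=\frac1{|F|}\sum_{i\in F}W_i(s)f(s\wedge S_i)\{dN_i(s)-Y_i(s)\lambda^*(s,L_i)ds\}.$$

Choose an allowance $\eta\ge0$ for the product $r_\pi r_\lambda$. If one working model is trusted, take $\eta=0$.

1. Split the patients, without using their data, into three groups $I_1,I_2,I_3$ of size $m=\lfloor n/3\rfloor$.

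2. Let $J$ be the largest integer with $2^{J+2}-4\le m$. From $I_1$, take disjoint batches $F_j,F_j'$, each of size $2^j$, for $j=1,\dots,J$. Put $\epsilon_j=2^{-j/2}+\eta$ for $j\ge0$. Starting from $\hat h_0=1$, compute
$$\hat h_j(u)=1+\int_{(0,u]}\frac{\hat Q_{F_j}(ds;\hat h_{j-1})}{\max\{\hat\rho_{F_j'}(s),\epsilon_j\}}.$$
Let $\tilde h$ be $\hat h_J$ truncated to $[e^{-K},e^K]$.

3. Put $\hat\rho=\hat\rho_{I_2}$. For $w\in L^2[0,1]$, let $\mu(w)$ be the midpoint and $\Delta(w)$ the length of the interval
$$\Big\{\int_0^tb-\int w\hat\rho\,b:\ b\in\mathcal B\Big\}.$$
Let $\hat w$ minimize the convex criterion $\Delta(w)^2+\|w\|_2^2/n+\eta^2\|w\|_1^2$, and let $\hat\sigma^2$ be the minimum.

4. Return
$$\hat B(t)=\mu(\hat w)+\int\frac{\hat w(s)}{\tilde h(s)}\,\hat Q_{I_3}(ds;\hat h_J).$$

Step 2 is a Picard iteration on fresh batches of doubling size, a sampling scheme familiar from stochastic optimization [7]. In step 3, $\Delta(w)$ measures the part of the target that the weights leave to extrapolation. The procedure does not require knowledge of $q$.

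### 3.5 Accuracy for the hypothetical risk ratio

Let $\mathcal G=\{b-b':b,b'\in\mathcal B\}$ and define the modulus

$$\omega_q(\epsilon,\eta)=\sup\Big\{\int_0^tg:\ g\in\mathcal G,\ \big\|(q|g|-\eta)_+\big\|_2\le\epsilon\Big\}.\tag{6}$$

It measures how much the target can change under cover of sampling noise of size $\epsilon$ and misspecification of size $\eta$.

Theorem 1 in Appendix A shows that, whenever $r_\pi r_\lambda\le\eta$,

$$\operatorname{rms}\{\hat B(t)-B(t)\}\le 2c_1\,\omega_q(n^{-1/2},\eta),\tag{7}$$

with $c_1$ depending only on $A$ and $\kappa$. In particular, one correct working model gives the same bound as two. Theorem 2 in Appendix B shows that every estimator has worst-case error at least a constant times the same modulus. The two theorems also determine the shortest possible length of a confidence interval, up to a constant factor.

## 4 Analysis of crossover patterns

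### 4.1 Methods

To make (6) explicit, consider hazard differences that vary by at most $M$ during the trial:

$$\mathcal B_M=\{b:\ |b|\le K,\ \sup b-\inf b\le M\},\qquad0\le M\le2K.$$

The choice $M=0$ is the constant effect model, and $M=2K$ leaves $b$ arbitrary within its bounds. With the convention $x/0=\infty$ for $x\ge0$, define

$$d_n=\inf\Big\{d\in[0,t]:\ \int_0^{t-d}q(s)^{-2}ds\le nM^2d^2\Big\}.$$

This is the length of the final stretch over which it is better to extrapolate than to estimate. At time $t-d_n$, the accumulated standard error is balanced against the extrapolation error $Md_n$.

### 4.2 Results

Theorem 3 in Appendix C shows that $\omega_q(n^{-1/2},\eta)$ is within a factor of 3 of

$$\omega^0+Md_n+\int_0^t\min\{M,\eta/q(s)\}ds.\tag{8}$$

Here $\omega^0\le t(n^{-1/2}+\eta)/\|q\|_2$ is the modulus of the constant effect model. The second term is the price of extrapolation. The third is the effect of misspecification, magnified by crossover.

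Fix $M>0$ and $q$, and let $\eta=0$. Uniformly consistent estimation is then possible exactly when $q>0$ on $(0,t)$. The rate $n^{-1/2}$ is attainable exactly when $\int_0^tq^{-2}<\infty$. Both conditions allow $q(t)=0$, so that IV relevance can fail at the time of interest. Table 1 evaluates (8) for polynomial depletion of the control arm.

| Depletion | Minimax error |
|---|---|
| $0\le\gamma<1/2$ | $n^{-1/2}+\eta$ |
| $\gamma=1/2$ | $(\log n/n)^{1/2}+\eta$ |
| $1/2<\gamma<1$ | $n^{-1/(2\gamma+1)}+\eta$ |
| $\gamma=1$ | $n^{-1/3}+\eta\log(1/\eta)$ |
| $\gamma>1$ | $n^{-1/(2\gamma+1)}+\eta^{1/\gamma}$ |

*Table 1: Order of the minimax error for fixed $M>0$ and $\eta\le1/2$, when $q(s)$ is of order $(t-s)^\gamma$ on $(0,t)$.*

Other classes can be handled in the same way. Suppose that $q(s)=(t-s)_+^\gamma$ with $\gamma>1/2$, and that $\mathcal B$ consists of the functions bounded by $K$ with $|b(s)-b(u)|\le|s-u|^\nu$, where $0<\nu\le1$. For $\eta=0$, the modulus is then of order $n^{-(\nu+1)/(2\nu+2\gamma+1)}$ (Appendix C). Such smoothness helps, but does not restore the root-$n$ rate.

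A goodness-of-fit test of the constant effect model cannot restore it either. The classes above are symmetric about zero. By Theorem 2, any interval that is valid over such a class has expected length at least of order (6) even when $b=0$ and both working models are correct.

## 5 Discussion

We have extended double robustness for treatment switching from a constant hazard difference to every bounded convex class, without IV relevance, and have determined the best attainable error up to constants. Expression (8) shows how much of the precision of a constant effect analysis comes from that assumption. Since $q$ is observable, it can also guide the choice of the time at which the hypothetical risk ratio is reported.

The results have limitations. The constant $c_1$ given by our proof is large, so the interval in Theorem 1 has the optimal order of length but is too conservative for routine use. Unlike the score test in [14], it is not designed to reproduce the treatment policy $p$-value. As in that paper's main analysis, the hazard difference does not depend on $L$ and crossover is one-way. Finally, the lower bound is a worst case for given $q$, $r_\pi$ and $r_\lambda$. Faster rates may be possible if $q$ is small because of censoring rather than crossover, or if more is known about $\pi$ and $\lambda$.

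# Appendices

Throughout, $\epsilon=n^{-1/2}$, and $x\lesssim y$ means $x\le cy$ for a constant $c$ depending only on $A$ and $\kappa$. Recall that $1\le K\le A/6$. We call $g$ *feasible* for $q$ if it satisfies the constraints in (6). The set $\mathcal G$ is convex, contains 0, and consists of functions bounded by $2K$.

## A Proof of double robustness

**Theorem 1.** *Suppose that Assumptions 1–4 hold. Let $\eta\ge0$ and $\Theta=1+r_\pi r_\lambda/(\epsilon+\eta)$. There is a constant $c_1$, depending only on $A$ and $\kappa$, such that for all $n\ge3$,*

$$\operatorname{rms}\{\hat B(t)-B(t)\}\le c_1\Theta\,\omega_q(\epsilon,\eta).$$

*Moreover, $E\hat\sigma\le c_1\omega_q(\epsilon,\eta)$ and, for every $a\in(0,1)$,*

$$P\{|\hat B(t)-B(t)|>c_1\Theta\hat\sigma/\sqrt a\}\le a.$$

*In particular, if $r_\pi r_\lambda\le\epsilon+\eta$, then (7) holds and $\hat B(t)\pm2c_1\hat\sigma/\sqrt a$ has coverage at least $1-a$.*

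The proof uses three lemmas. For a bounded Borel function $f$, put

$$\mathcal Kf(s)=E\big[W(s)Y(s)\{\alpha(s)-\lambda^*(s,L)\}f(s\wedge S)\big].$$

When $f$ is random, this expectation is over a new patient, with $f$ held fixed.

**Lemma 1.** *For almost every $s$, we have $\mathcal Kh(s)=\rho(s)h(s)b(s)+\zeta(s)$, where*

$$\zeta(s)=E\big[P(C\ge s\mid L)\,e^{-\Lambda(s,L)}(\pi-\pi^*)(s,L)\,(\lambda-\lambda^*)(s,L)\big]$$

*and $|\zeta(s)|\le r_\pi r_\lambda$. For nonrandom $w\in L^2[0,1]$ and bounded $f$, the variable $\int w\,\hat Q_F(ds;f)$ has mean $\int w\,\mathcal Kf$ and variance at most*

$$\frac{4A^2}{|F|}\int w(s)^2E\{f(s\wedge S)^2\}ds.\tag{9}$$

**Proof.** Considering the cases $\tilde T>s$ and $\tilde T\le s$ separately gives

$$I(\tilde T>s)h(s\wedge S)=1-\int_{(0,s]}h(u\wedge S)\{d\tilde N(u)-\tilde Y(u)D(u)b(u)du\}.$$

Take expectations given $(Z,L)$, apply Assumption 3 and (4), and differentiate. For almost every $s$,

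$$E[\tilde Y(s)h(s\wedge S)\{\alpha(s)-D(s)b(s)\}\mid Z,L]=\lambda(s,L)e^{-\Lambda(s,L)}.$$

Let $G(s)=P(C\ge s\mid Z,L)$. Since $D(s)h(s\wedge S)=D(s)h(s)$, Assumption 2 and (4) give

$$\mathcal Kh-\rho hb=E[WYh(s\wedge S)(\alpha-Db-\lambda^*)]=E[WGe^{-\Lambda}(\lambda-\lambda^*)].$$

This equals $\zeta$, because $E(WG\mid L)=P(C\ge s\mid L)(\pi-\pi^*)$. The Cauchy–Schwarz inequality bounds it by $r_\pi r_\lambda$.

Next, Assumption 2, together with Assumption 3 applied to $\phi G$, gives $E\int\phi\,dN=E\int\phi Y\alpha\,ds$. This proves the formula for the mean. For the variance, take $\phi(s)=w(s)W(s)f(s\wedge S)$. As $N$ jumps at most once,

$$E\Big(\int\phi\,dN\Big)^2=E\int\phi^2dN\le A\,E\int\phi^2ds.$$

Also $E(\int\phi Y\lambda^*ds)^2\le A^2E\int\phi^2ds$. Since $|W|\le1$ and $2A+2A^2\le4A^2$, (9) follows. $\square$

For $s>0$, $D(s)=1$ implies $Z=1$. Hence $\hat\rho_F(s)$ is an average of independent variables in $[0,1]$ with mean $\rho(s)$, and

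$$E\{\hat\rho_F(s)-\rho(s)\}^4\le3/|F|^2.\tag{10}$$

The next lemma controls the feedback described in section 3.4.1. It holds even where $\hat h_J$ is inconsistent.

**Lemma 2.** *Let $e_j=\hat h_j-h$. For every $s\in(0,1]$,*

$$\operatorname{rms}\{\hat h_J(s)\}\lesssim\Theta,\qquad\operatorname{rms}\{q(s)e_J(s)\}+\operatorname{rms}\{\mathcal Ke_J(s)\}\lesssim\Theta(\epsilon+\eta).$$

**Proof.** Each $e_j$ is right-continuous and vanishes at 0. Its total variation is bounded by a nonrandom constant depending on $j$. We may therefore define the finite quantity

$$x_j(u)=\epsilon_j^{-2}\sup_kE\Big(\int_{(0,u]}k\,de_j\Big)^2,$$

where the supremum is over nonrandom Borel functions with $|k|\le q+\epsilon_j$ on $(0,u]$. The function $x_j$ is nondecreasing, because $k$ may be extended by zero.

We first show that

$$Ee_j(u)^2\le x_j(u),\qquad E\{q(u)e_j(u)\}^2\le\epsilon_j^2x_j(u),\qquad E\{\mathcal Ke_j(u)\}^2\le A^2\epsilon_j^2x_j(u).\tag{11}$$

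The first two bounds follow from the constant choices $k=\epsilon_j$ and $k=q(u)$; the latter is allowed because $q$ is nonincreasing. For the third, note that $e_j(u\wedge S)=\int_{(0,u]}D(s)de_j(s)$. By Fubini's theorem, $\mathcal Ke_j(u)=A\int_{(0,u]}k\,de_j$ with

$$k(s)=A^{-1}E[W(u)Y(u)\{\alpha(u)-\lambda^*(u,L)\}D(s)].$$

For $s\le u$, we have $|k(s)|\le E\{Y(u)D(s)\}\le q(s)$. This proves (11).

Now fix $1\le j\le J$ and a function $k$ allowed in $x_j(u)$. Put

$$p_j=\max(\hat\rho_{F_j'},\epsilon_j),\qquad V_j=1+|\hat\rho_{F_j'}-\rho|/\epsilon_j.$$

By (10), $EV_j(s)^4\le32$. Using $\hat\rho_{F_j'}\ge0$ and $q\le\rho/\kappa$, we also have

$$|p_j-\rho|\le\epsilon_jV_j,\qquad\frac{|k|}{p_j}\le\frac{\rho+\epsilon_j}{\kappa p_j}\le\frac{2V_j}{\kappa}.$$

By the definition of $\hat h_j$ and Lemma 1,

$$\int_{(0,u]}k\,de_j=\int_{(0,u]}\frac k{p_j}\{\hat Q_{F_j}(ds;\hat h_{j-1})-\mathcal K\hat h_{j-1}ds\}+\int_0^u\frac k{p_j}\{\mathcal Ke_{j-1}+\zeta+(\rho-p_j)hb\}ds.$$

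The batch $F_j$, the batch $F_j'$ and $\hat h_{j-1}$ are mutually independent. Apply (9) conditionally on the last two. By (11), $\sup_{v\le s}E\hat h_{j-1}(v)^2\lesssim1+x_{j-1}(s)$. Hence the second moment of the first integral is

$$\lesssim\epsilon_j^2\int_0^u\{1+x_{j-1}(s)\}ds.$$

By the Cauchy–Schwarz inequality, independence and (11), the second moment of the second integral is

$$\lesssim\int_0^u\big[EV_j(s)^2\{\epsilon_{j-1}^2x_{j-1}(s)+r_\pi^2r_\lambda^2\}+\epsilon_j^2EV_j(s)^4\big]ds.$$

We have $\epsilon_{j-1}^2\le2\epsilon_j^2$. Since $2^j\le n$, we also have $r_\pi r_\lambda\le\Theta(\epsilon+\eta)\le\Theta\epsilon_j$. Taking the supremum over $k$ gives

$$x_j(u)\le c\,\Theta^2+c\int_0^ux_{j-1}(s)ds,$$

with $c$ depending only on $A$ and $\kappa$. Because $\epsilon_0\ge1$ and $e_0=1-h$, we have $x_0\le4K^2e^{2K}$. Enlarge $c$ to exceed this bound. Induction then yields $x_j(u)\le c\,\Theta^2e^{cu}$ for all $j\le J$.

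Finally, maximality of $J$ gives $2^J>(m+4)/8\ge n/24$, so $\epsilon_J\le5(\epsilon+\eta)$. The lemma follows from (11). $\square$

The criterion in step 3 is continuous and strongly convex on $L^2[0,1]$, so $\hat w$ exists and is unique. Comparison with $w=0$ gives $\|\hat w\|_2\le2K\sqrt n$. On this ball the criterion is continuous in $\hat\rho\in L^2$, uniformly in $w$, so $\hat w$ depends continuously on $\hat\rho$. We fix a jointly measurable version. The choice is immaterial, because the death times in $I_3$ have densities and are independent of $\hat w$. The following lemma adapts the duality argument of [5].

**Lemma 3.** *Let $V=1+\|\hat\rho-\rho\|_2/\epsilon$. Then $EV^4\lesssim1$ and $\hat\sigma\le(2KV/\kappa)\,\omega_q(\epsilon,\eta)$.*

**Proof.** The moment bound follows from Jensen's inequality, (10) and $m\ge n/5$.

Let $\mathcal E=\{f_1+f_2:\|f_1\|_2\le\epsilon,\ \|f_2\|_\infty\le\eta\}$. Then $f\in\mathcal E$ exactly when $\|(|f|-\eta)_+\|_2\le\epsilon$. On $L^2[0,1]$, define

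$$\varphi(f)=\sup\Big\{\int_0^tg:\ g\in\mathcal G,\ \hat\rho g-f\in\mathcal E\Big\},$$

with $\sup\emptyset=-\infty$. This function is concave, at most $2K$, and nonnegative on the ball $\|f\|_2\le\epsilon$. It is therefore continuous at 0 and has a supergradient $w$ there, meaning that $\varphi(f)\le\varphi(0)+\int wf$ for all $f$. Taking $f=\hat\rho g-e$ with $g\in\mathcal G$ and $e\in\mathcal E$ gives

$$\Big(\int_0^tg-\int w\hat\rho g\Big)+\int we\le\varphi(0)=\omega_{\hat\rho}(\epsilon,\eta).$$

The supremum of the left side over $g$ and $e$ is $\Delta(w)+\epsilon\|w\|_2+\eta\|w\|_1$. Hence $\hat\sigma\le\omega_{\hat\rho}(\epsilon,\eta)$.

If $g$ is feasible for $\hat\rho$, then

$$\kappa q|g|\le\rho|g|\le\eta+(\hat\rho|g|-\eta)_++2K|\hat\rho-\rho|.$$

The sum of the last two terms has $L^2$ norm at most $2KV\epsilon$. Thus $\kappa g/(2KV)$ is feasible for $q$, which proves the claim. $\square$

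**Proof of Theorem 1.** By Lemma 1, almost everywhere,

$$R:=\frac{\mathcal K\hat h_J}{\tilde h}-\rho b=\frac{\mathcal Ke_J+\zeta+\rho b(h-\tilde h)}{\tilde h}.$$

Since $\tilde h\ge e^{-K}$, $|h-\tilde h|\le|e_J|$ and $\rho\le q$, Lemma 2 gives $\operatorname{rms}\{R(s)\}\lesssim\Theta(\epsilon+\eta)$ for almost every $s$. Decompose the error as

$$\begin{aligned}\hat B(t)-B(t)={}&\Big\{\mu(\hat w)-B(t)+\int\hat w\hat\rho b\Big\}+\int\hat w(\rho-\hat\rho)b\\&+\int\hat wR+\int\frac{\hat w}{\tilde h}\{\hat Q_{I_3}(ds;\hat h_J)-\mathcal K\hat h_Jds\}.\end{aligned}$$

Condition on the data in $I_2$, which fixes $\hat w$, $\hat\sigma$ and $V$. The four terms are bounded as follows.

- The first is at most $\Delta(\hat w)/2$ in absolute value.
- The second is at most $KV\epsilon\|\hat w\|_2$ in absolute value.
- The function $R$ depends only on $I_1$. By Minkowski's integral inequality, the third has conditional root mean square $\lesssim\Theta(\epsilon+\eta)\|\hat w\|_1$.
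- Apply (9) given $I_1$ and $I_2$, and then Lemma 2. The fourth has conditional root mean square $\lesssim\Theta\epsilon\|\hat w\|_2$.

As $\|\hat w\|_1\le\|\hat w\|_2$, we obtain

$$E[\{\hat B(t)-B(t)\}^2\mid I_2]\lesssim\Theta^2V^2\hat\sigma^2.$$

Lemma 3 now gives the bounds on the root mean square error and on $E\hat\sigma$. The probability bound follows from the conditional Markov inequality and $EV^2\lesssim1$. $\square$

## B Proof of optimality

Fix a nonincreasing left-continuous function $\bar q:(0,1]\to[0,1]$ and numbers $r_1,r_2\in[0,1]$. Put $\eta=r_1r_2$, and take the working models $\pi^*=1/2$ and $\lambda^*=4K$. Let $\mathcal M$ consist of the pairs $(P,b)$ that satisfy Assumptions 1–3, with $L$ uniform on $[0,1]$ and

$$r_\pi\le r_1,\qquad r_\lambda\le r_2,\qquad e^{-A}\bar q/4\le q\le\bar q.$$

Rescaling $g$ in (6) shows that $\omega_q\le4e^A\omega_{\bar q}$ on $\mathcal M$. Theorem 1 therefore bounds the error of $\hat B(t)$ by $8e^Ac_1\omega_{\bar q}(\epsilon,\eta)$ throughout $\mathcal M$.

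**Theorem 2.** *Let $c_2=1/(150Ke^{2K})$. Every estimator $\check B$ satisfies*

$$\sup_{\mathcal M}E|\check B-B(t)|\ge c_2\,\omega_{\bar q}(\epsilon,\eta).$$

*Every interval with coverage at least $3/4$ throughout $\mathcal M$ has expected length at least $c_2\omega_{\bar q}(\epsilon,\eta)$ at a member of $\mathcal M$ where both working models are correct. If $\mathcal B=-\mathcal B$, this member can be taken to have $b=0$. These statements remain true if $\mathcal M$ is restricted to laws that satisfy (2) and have no censoring before time 1.*

The proof uses two lemmas. Let $U\in[0,1]$ satisfy $P(U\ge s)=\bar q(s)$. For $b\in\mathcal B$, with $h=e^B$, put

$$m_b(s)=Eh(s\wedge U)=1+\int_0^s\bar qhb,\qquad a_b=\bar qhb/m_b.$$

Then $\exp\int_0^sa_b=m_b(s)\ge e^{-K}$. Since $m_b\ge\bar qh$, we have $|a_b|\le K$.

In the laws below, $U$ can be viewed as a progression time that triggers crossover. Progression changes the hazard by exactly the amount that crossover removes, so comparisons within the control arm reveal nothing about $b$.

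**Lemma 4.** *Let $b\in\mathcal B$, and let $\pi(L)\in[1/4,3/4]$ and $v(s,L)\in[-K,K]$ be measurable. There is a law satisfying (2) and Assumptions 1–3, with $C=1$, $\lambda=4K+v$ and $e^{-A}\bar q/4\le q\le\bar q$, under which:*

- *$L$ is uniform and $P(Z=1\mid L)=\pi(L)$;*
- *given $L$ and $Z=0$, $\tilde T$ has hazard $4K+v$;*
- *given $L$ and $Z=1$, $S$ has the law of $U$, and $\tilde T$ is independent of $S$ with hazard $4K+v+a_b$.*

**Proof.** Draw $(L,Z)$ as stated. Independently of these and of each other, draw $U$ and a standard exponential variable. Let $\tilde T(\bar d)$ be the time at which the integral of

$$4K+v(s,L)+a_b(s)+\{d(s)-I(s\le U)\}b(s)$$

reaches the exponential variable, using hazard $K$ after time 1. This hazard is at least $K$ and has the form (2). Set $S=ZU$, and let $\tilde T$ be the survival time under the realized path $D$.

If $Z=1$, the last term of the hazard vanishes, which gives the stated law. In particular, $P(\tilde T>s\mid Z=1,L,U)=e^{-\Lambda(s,L)}/m_b(s)$. If $Z=0$, then

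$$P(\tilde T>s\mid Z=0,L,U)=e^{-\Lambda(s,L)}h(s\wedge U)/m_b(s).$$

Averaging over $U$ gives the stated law for $Z=0$, and gives (4) in both arms. The observed hazards are at most $6K\le A$, so Assumption 3 holds. The bounds on $q$ follow from $q(s)=\bar q(s)E\{\pi(L)P(\tilde T\ge s\mid Z=1,L)\}$. $\square$

These laws satisfy IV independence and the exclusion restriction by construction. If $\bar q$ is a step function with jumps at the visits, they also satisfy (3). Indeed, the ratio in (3) has the stated nonrandom value after further conditioning on $U$.

**Lemma 5.** *For $b_0,b_1\in\mathcal B$,*

$$|a_{b_1}-a_{b_0}|\le e^{2K}\big\{\bar q\,|b_1-b_0|+2K\|\bar q(b_1-b_0)\|_1\big\}.$$

**Proof.** Write $h_i,m_i$ for the functions belonging to $b_i$, and put $\varrho=\|\bar q(b_1-b_0)\|_1$. We have $|h_1(s)-h_0(s)|\le e^K\int_0^s|b_1-b_0|$. Since $\bar q$ is nonincreasing, it follows that $\bar q|h_1-h_0|\le e^K\varrho$. Also

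$$|m_1(s)-m_0(s)|\le e^KE\int_0^{s\wedge U}|b_1-b_0|\le e^K\varrho.$$

The functions $\beta_i=\bar qh_i/m_i$ lie between 0 and $\min(1,e^{2K}\bar q)$, and

$$|\beta_1-\beta_0|\le\{\bar q|h_1-h_0|+\beta_0|m_1-m_0|\}/m_1\le2e^{2K}\varrho.$$

The claim follows from $|a_{b_1}-a_{b_0}|\le\beta_1|b_1-b_0|+K|\beta_1-\beta_0|$. $\square$

**Proof of Theorem 2.** Write $\omega=\omega_{\bar q}(\epsilon,\eta)$ and assume $\omega>0$, since otherwise there is nothing to prove.

*Two hazard differences.* Choose a feasible $g=b'-b_0$, with $b',b_0\in\mathcal B$ and $\int_0^tg\ge\omega/2$. Put $\theta=1/(30Ke^{2K})$ and $b_1=b_0+\theta g$, which lies in $\mathcal B$ by convexity. If $\mathcal B=-\mathcal B$, then $0$ and $g/2$ belong to $\mathcal B$, and we take $b_0=0$ and $b_1=\theta g$ instead. In either case, the targets differ by

$$\ell=B_1(t)-B_0(t)\ge\theta\omega/2.$$

Let $f=(\bar q|g|-\eta)_+$, so that $\|f\|_2\le\epsilon$ and $\|\bar qg\|_1\le\epsilon+\eta$. Lemma 5 gives

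$$|a_{b_1}-a_{b_0}|\le(f+\epsilon+\eta)/10.$$

Let $\xi$ be $a_{b_1}-a_{b_0}$ truncated to $[-\eta/10,\eta/10]$. Then $a_{b_1}-\xi$ lies between $a_{b_0}$ and $a_{b_1}$, and

$$\|a_{b_1}-\xi-a_{b_0}\|_2\le\epsilon/5.\tag{12}$$

*Absorbing $\xi$ into the errors of the working models.* Put $\Gamma(s)=\exp\int_0^s\xi$. If $\eta>0$, define

$$\pi_\pm=\tfrac12\pm\tfrac{r_1}4,\qquad\Psi_\pm=1\pm\frac{2\pi_\pm(\Gamma-1)}{r_1}.$$

If $\eta=0$, take $\pi_\pm=1/2$ and $\Psi_\pm=1$. In both cases, direct calculation gives

$$\pi_+\Psi_++\pi_-\Psi_-=\Gamma,\qquad(1-\pi_+)\Psi_++(1-\pi_-)\Psi_-=1.\tag{13}$$

Both $|\Gamma-1|$ and $|\Gamma'|=|\xi|\Gamma$ are at most $\eta/9$. Hence $|\Psi_\pm-1|$ and $|\Psi_\pm'|$ are at most $r_2/6$. The functions $v_\pm=-\Psi_\pm'/\Psi_\pm$ therefore satisfy $|v_\pm|\le r_2\le K$ and $\exp(-\int_0^sv_\pm)=\Psi_\pm(s)$.

Let $P_0$ be the law of Lemma 4 with $b=b_0$, $\pi=1/2$ and $v=0$. Both working models are correct under $P_0$.

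Next, divide $[0,1]$ into $13n^2$ equal cells and give each cell an independent uniform sign. For each choice of signs, apply Lemma 4 with $b=b_1$ and with $(\pi,v)=(\pi_\pm,v_\pm)$ according to the sign of the cell containing $L$. All these laws belong to $\mathcal M$. Let $\mathbb Q$ be the law of the $n$ observations, averaged over the signs.

*The hypotheses are hard to distinguish.* Let $P_1$ be the law of one observation under $\mathbb Q$. Given $L_1,\dots,L_n$ in distinct cells, the observations have the same conditional law under $\mathbb Q$ as under $P_1^n$. Two of the $L_i$ share a cell with probability at most $1/26$. Thus the total variation distance satisfies $\operatorname{TV}(\mathbb Q,P_1^n)\le1/26$.

By Lemma 4 and (13), $P_1$ and $P_0$ have the following features in common:

- $L$ is uniform and independent of the rest of the observation, and $P(Z=1)=1/2$;
- the hazard in the experimental arm is $4K$;
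- in the control arm, $S$ has the law of $U$ and is independent of $\tilde T$.

They differ only in the control-arm hazards, $\alpha_1=4K+a_{b_1}-\xi$ and $\alpha_0=4K+a_{b_0}$, both of which are at least 3. Revealing $S$ in full can only increase the Kullback–Leibler divergence. Therefore, by $\log x\le x-1$ and (12),

$$\operatorname{KL}(P_1,P_0)\le\frac12\int\Big(\alpha_1\log\frac{\alpha_1}{\alpha_0}-\alpha_1+\alpha_0\Big)\le\frac12\int\frac{(\alpha_1-\alpha_0)^2}{\alpha_0}\le\frac1{150n}.$$

Pinsker's inequality gives $\operatorname{TV}(\mathbb Q,P_0^n)\le1/26+1/\sqrt{300}<1/10$.

*Conclusion.* For any estimator,

$$E_{P_0^n}|\check B-B_0(t)|+E_{\mathbb Q}|\check B-B_1(t)|\ge\ell\{1-\operatorname{TV}(\mathbb Q,P_0^n)\}\ge0.9\ell.$$

Its maximum risk is thus at least $0.45\ell\ge c_2\omega$.

An interval with the stated coverage contains $B_1(t)$ with probability at least $3/4$ under $\mathbb Q$, and hence at least $0.65$ under $P_0^n$. It therefore contains both targets with probability at least $0.4$ under $P_0^n$. Its expected length is at least $0.4\ell\ge c_2\omega$. $\square$

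## C Calculation of the modulus

**Theorem 3.** *Let $\mathcal B=\mathcal B_M$, and let $\Sigma$ be the sum (8), with*

$$\omega^0=t\sup\{x\in[0,2K]:\|(xq-\eta)_+\|_2\le\epsilon\}.$$

*Then $\Sigma/3\le\omega_q(\epsilon,\eta)\le3\Sigma$. For fixed $M>0$ and $q$, we have $\omega_q(\epsilon,0)\to0$ if and only if $q>0$ on $(0,t)$, and $\omega_q(\epsilon,0)=O(n^{-1/2})$ if and only if $\int_0^tq^{-2}<\infty$.*

**Proof.** The set $\mathcal G$ contains the constants in $[0,2K]$ and every Borel function with $0\le g\le M$. Constants and $g=\min(M,\eta/q)$ show that the modulus is at least the first and the third term of (8).

For the second term, let $M>0$ and $0<d<d_n$, so that $H=\int_0^{t-d}q^{-2}>nM^2d^2$. If $q(t-d)^2\le1/(nM^2d)$, take $g=M$ on $(t-d,t]$. Otherwise $H$ is finite, and we take $g=Md\,q^{-2}/H$ on $(0,t-d]$. Set $g=0$ elsewhere. In both cases, monotonicity of $q$ gives $0\le g\le M$, $\|qg\|_2^2\le1/n$ and $\int_0^tg=Md$. The modulus is thus at least each term of (8), and so at least $\Sigma/3$.

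Conversely, let $g$ be feasible, and put $x=\inf|g|$ and $f=(q|g|-\eta)_+$. The constant $x$ is feasible, so $tx\le\omega^0$. Since $g$ varies by at most $2M$,

$$|g|-x\le\min(2M,|g|)\le2\min(M,\eta/q)+\min(2M,f/q).$$

For any $d$ in the set defining $d_n$, the Cauchy–Schwarz inequality gives

$$\int_0^t\min(2M,f/q)\le\epsilon\Big(\int_0^{t-d}q^{-2}\Big)^{1/2}+2Md\le3Md.$$

Hence $\int_0^tg\le3\Sigma$.

Now let $\eta=0$ and $M>0$. The third term of (8) is $M$ times the length of $\{s\le t:q(s)=0\}$, which is at most $Md_n$. Also $\omega^0=O(n^{-1/2})$ unless $q$ vanishes identically, in which case $d_n=t$. It therefore suffices to study $d_n$.

If $q>0$ on $(0,t)$, every fixed $d\in(0,t]$ eventually satisfies the defining inequality, so $d_n\to0$. If $q(u)=0$ for some $u<t$, then $d_n\ge t-u$.

If $\int_0^tq^{-2}$ is finite, then $Md_n\le\epsilon(\int_0^tq^{-2})^{1/2}$. Conversely, suppose that $d_n<y\epsilon$ for some $y$ and all large $n$. Then $\int_0^{t-y\epsilon}q^{-2}\le M^2y^2$ for all large $n$, and monotone convergence gives $\int_0^tq^{-2}<\infty$. $\square$

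It remains to verify the rate for the smooth class in section 4.2. Let $d=n^{-1/(2\nu+2\gamma+1)}$, with $n$ large enough that $2d\le t$. The function $g(s)=(s-t+d)_+^\nu$ is feasible and has $\int_0^tg=d^{\nu+1}/(\nu+1)$. For any feasible $g$, the Cauchy–Schwarz inequality gives

$$\int_0^{t-d}|g|\le\epsilon\Big(\int_d^tu^{-2\gamma}du\Big)^{1/2}\le\frac{d^{\nu+1}}{\sqrt{2\gamma-1}}.$$

Since $|g(s)|\le|g(s-d)|+2d^\nu$, the integral of $|g|$ over $(t-d,t]$ is at most this bound plus $2d^{\nu+1}$. Hence $\omega_q(\epsilon,0)$ is of order $d^{\nu+1}=n^{-(\nu+1)/(2\nu+2\gamma+1)}$.
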